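\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\var}{\mathbf{var}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\asyvar}{\operatorname{asyvar}}
\title{A Short Proof of Variance Reduction for Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The precision with which an average treatment effect (ATE) can be estimated depends on the covariates used for adjustment. The main theorem of Zhou and Jia (2021)\cite{ZJ} states that adding outcome predictors cannot raise the semi-parametric efficiency bound. We give a short proof by writing the bound as a constant plus the expected conditional variance of one scalar random variable. Outcome predictors leave this variable unchanged, so the theorem is an instance of the law of total variance. The argument involves no estimator, influence function or covariance inequality, and it needs only integrable outcomes and propensity scores in $(0,1)$. It also gives the exact gain. The same variable yields the two efficiency theorems for Zhou and Jia's linearly modified estimator.
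\end{abstract}

\section{Introduction}
\noindent Once the confounders in an observational study have been accounted for, further covariates matter because of their effect on precision. Zhou and Jia (2021)\cite{ZJ} measure this effect through the efficiency bound of Hahn (1998)\cite{Hahn98}. The result they single out as their main one, their Theorem 4, is that the bound does not increase when outcome predictors are added to the covariates. The comparison also appears in White and Lu (2011)\cite{WL} and Rotnitzky and Smucler (2020)\cite{RS}, and it has recently been revisited by Okubo (2026)\cite{Okubo} and Kim et al.\ (2026)\cite{Kim}.

The inequality cannot be read off from Hahn's formula, because its terms move in opposite directions. More covariates shrink the two residual variance terms but enlarge the variance of the conditional treatment effect. We remove this conflict before making any comparison. If $Y^T,Y^C$ are the potential outcomes and $p$ is the propensity score given $X$, the bound equals
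\[
\var(Y^T-Y^C)+\E[\var(W\mid X)],\qquad W=\frac{(1-p)Y^T+pY^C}{\sqrt{p(1-p)}}.
\]
The first term does not involve the covariates. Outcome predictors do not change $p$, hence do not change $W$, and so they can only reduce the second term.

The ingredients of this formula come from the study of randomized experiments. Wu and Gagnon-Bartsch (2018)\cite{LOOP} build their LOOP estimator on the numerator of $W$, and express the variance of each unit's contribution through the error in predicting it. For a constant propensity score, the algebra amounts to writing the variance formula of Neyman (1923)\cite{Neyman} as a single square, and a two-term formula of the same form gives the sampling and assignment variances of stratified experiments; see Cytrynbaum (2024)\cite{Cyt}. We claim neither these ingredients nor the theorem as new. Our contribution is the proof obtained by putting the bound in this form.

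Section 2 sets up the model. Section 3 reviews the earlier arguments and then proves the main theorem; the whole proof consists of Lemma 1 and Theorem 1. For completeness, that section also proves the other covariate comparisons in \cite{ZJ}, and Section 4 treats the linearly modified estimator. A discussion follows in Section 5, and one routine asymptotic expansion is left to the Appendix.

\section{Preliminaries}

\subsection{Causal Inference}
\noindent Each individual has covariates $X$, a treatment indicator $D\in\{0,1\}$ and integrable potential outcomes $Y^T,Y^C$. We observe $X$, $D$ and $Y=DY^T+(1-D)Y^C$. The individual effect is $\tau=Y^T-Y^C$, and the ATE is $\beta=\E\tau$.

\subsection{Assumptions}
\noindent As in \cite{ZJ}, two conditions are in force throughout.
\begin{assumption}
Unconfoundedness: $(Y^T,Y^C)\perp D\mid X$.
\end{assumption}
\begin{assumption}
Overlap: $0<\E[D\mid X]<1$ almost surely.
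\end{assumption}

\subsection{Notation}
\noindent Let $Z$ be any subvector of $X$. We write
\begin{itemize}
\item $p(Z)=\E[D\mid Z]$ and $q(Z)=1-p(Z)$, abbreviating $p=p(X)$ and $q=q(X)$;
\item $\beta_T(Z),\sigma_T^2(Z)$ for the mean and variance of $Y^T$ given $Z$, and $\beta_T=\E Y^T$, with the same convention for $Y^C$;
\item $\beta(Z)=\E[\tau\mid Z]$ and $M_Z=q(Z)Y^T+p(Z)Y^C$.
\end{itemize}
Note that $p(Z)=\E[p\mid Z]\in(0,1)$ almost surely and that $M_Z$ is integrable.

Variances may be infinite. The only fact about them that we need is the law of total variance: if $A$ is integrable and $Z$ is a function of $Z'$, then
\begin{equation}\label{ltv}
\var(A\mid Z)=\E[\var(A\mid Z')\mid Z]+\var(\E[A\mid Z']\mid Z).
\end{equation}
This holds in $[0,\infty]$. Indeed, $\E(A-c)^2=\var A+(\E A-c)^2$ for any distribution with a finite mean; apply this given $Z'$ with $c=\E[A\mid Z]$, and then condition on $Z$.

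\subsection{Covariates}
\noindent Zhou and Jia split $X=(I,U,C)$ into instruments, confounders and outcome predictors, and set $X_0=(I,U)$ and $X_1=(U,C)$. In their graphical model, treatment is drawn from a conditional law that depends on $X$ only through $X_0$. Thus $p(X)$ is a function of $X_0$, and
\begin{equation}\label{same}
p(X_0)=\E[p(X)\mid X_0]=p(X).
\end{equation}
We use no other feature of the graph.

\section{Main Results}

\subsection{Previous Results}
\noindent The quantity to be compared across covariate sets is
\[
V(Z)=\E\left[\frac{\sigma_T^2(Z)}{p(Z)}+\frac{\sigma_C^2(Z)}{q(Z)}+(\beta(Z)-\beta)^2\right].
\]
Hahn (1998)\cite{Hahn98} identified it as the efficiency bound for $\beta$ when treatment is unconfounded given $Z$. His theorem explains why $V$ matters, but our proofs use only the displayed definition. Theorem 4 of \cite{ZJ} is the inequality $V(X_0)\ge V(X)$. We know of three direct approaches to it.

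Zhou and Jia (2021)\cite{ZJ} write $V$ as the asymptotic variance of an auxiliary estimator minus an excess term. They show that adding $C$ preserves the former and, by Jensen's inequality, increases the latter. Their excess term is $\E[(\E[W\mid X])^2]$, so the conditional mean of $W$ is already present in their work.

Rotnitzky and Smucler (2020, Lemma 4)\cite{RS} represent each bound as the variance of an influence function, and check that the difference of the two influence functions is orthogonal to one of them. Christgau and Hansen (2024, Lemma 3.8)\cite{CH} extend this to $\sigma$-algebras, and Kim et al.\ (2026, Lemma 9)\cite{Kim} compare the corresponding covariance matrices.

Okubo (2026, Corollary 4)\cite{Okubo} expresses $V(X_0)-V(X)$ through the two variances and the covariance of $\beta_T(X)$ and $\beta_C(X)$ given $X_0$. The sign is then determined by the arithmetic--geometric mean and Cauchy--Schwarz inequalities.

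One can also argue that an analyst who knows $p$ is free to ignore $C$. This, however, rests on Hahn's theorem that $V$ remains the efficiency bound when $p$ is known, which is deeper than the inequality in question.

\subsection{Variance Reduction Effect}
\noindent We first rewrite the bound for a single covariate set.
\begin{lemma}
For every subvector $Z$ of $X$,
\[
V(Z)=\var\,\tau+\E\left[\frac{\var(M_Z\mid Z)}{p(Z)q(Z)}\right].
\]
\end{lemma}
\begin{proof}
For real $a,b$ and positive $s,t$ with $s+t=1$, expanding the squares shows that
\begin{equation}\label{square}
\frac{a^2}{s}+\frac{b^2}{t}=(a-b)^2+\frac{(ta+sb)^2}{st}.
\end{equation}
Take $a=Y^T-\beta_T(Z)$, $b=Y^C-\beta_C(Z)$ and $s=p(Z)$, and condition on $Z$:
\[
\frac{\sigma_T^2(Z)}{p(Z)}+\frac{\sigma_C^2(Z)}{q(Z)}=\var(\tau\mid Z)+\frac{\var(M_Z\mid Z)}{p(Z)q(Z)}.
\]
Add $(\beta(Z)-\beta)^2$ and take expectations, using $\E[\var(\tau\mid Z)+(\beta(Z)-\beta)^2]=\var\,\tau$.
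\end{proof}

\begin{theorem}[Theorem 4 of \cite{ZJ}]
If \eqref{same} holds, then $V(X_0)\ge V(X)$.
\end{theorem}
\begin{proof}
By \eqref{same}, $M_{X_0}$ and $M_X$ are the same variable $M$, and $pq=p(X_0)q(X_0)$ is a function of $X_0$. By \eqref{ltv}, $\var(M\mid X_0)\ge\E[\var(M\mid X)\mid X_0]$. Divide by $pq$, take expectations and apply Lemma 1.
\end{proof}

\begin{remark}
Keeping the last term of \eqref{ltv} gives the exact gain,
\[
V(X_0)=V(X)+\E\left[\frac{\var(\E[M\mid X]\mid X_0)}{pq}\right],
\]
which expands to the formulas in \cite{RS,Okubo}. When $V(X)$ is finite, the inequality is therefore strict if and only if $q\beta_T(X)+p\beta_C(X)$ is not almost surely a function of $X_0$.
\end{remark}

\begin{remark}
The proof never subtracts one variance from another, so it needs no finiteness condition. This matters even when both bounds are finite. Let $I$ be constant, $U$ uniform on $(0,1)$ and $C$ an independent fair sign, and put $p=U$, $Y^T=1+UC$, $Y^C=0$. Then $V(X_0)=1/2$, $V(X)=1/3$, and the gain in Remark 1 is $\E[U(1-U)]=1/6$. The auxiliary variance and the excess term used in \cite{ZJ} are both infinite here.
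\end{remark}

Zhou and Jia also compare an imputation estimator and an inverse probability weighting (IPW) estimator that use the known propensity score. Their variance formulas are $S_{0,0}(Z)-\beta^2$ and $S_{\beta_T,\beta_C}(Z)$ respectively, where
\begin{align*}
S_{a,b}(Z)&=\E\left[\frac{\sigma_T^2(Z)+(\beta_T(Z)-a)^2}{p(Z)}+\frac{\sigma_C^2(Z)+(\beta_C(Z)-b)^2}{q(Z)}\right]\\
&=\E\left[\frac{(Y^T-a)^2}{p(Z)}+\frac{(Y^C-b)^2}{q(Z)}\right].
\end{align*}
The last expression involves $Z$ only through $p(Z)$. Hence \eqref{same} gives $S_{a,b}(X_0)=S_{a,b}(X)$, which is their Theorem 3.

\subsection{Variance Inflation Effect}
\noindent For instruments there are no competing terms. We record the usual convexity argument, as in Hahn (2004)\cite{Hahn04} and \cite{ZJ}, without claiming any simplification.
\begin{theorem}[Theorems 5 and 6 of \cite{ZJ}]
If $(Y^T,Y^C)\perp I\mid X_1$, then $V(X_1)\le V(X)$, and $S_{a,b}(X_1)\le S_{a,b}(X)$ for all real $a,b$.
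\end{theorem}
\begin{proof}
The potential outcomes have the same conditional means and variances given $X$ as given $X_1$. So only the denominators in the definitions of $V$ and $S_{a,b}$ change, and the numerators are non-negative functions of $X_1$. Now condition on $X_1$ and use Jensen's inequality: $\E[1/p\mid X_1]\ge1/p(X_1)$ and $\E[1/q\mid X_1]\ge1/q(X_1)$.
\end{proof}

\begin{remark}
Assumption 1 has not been used so far. Its role is to make the smaller covariate sets valid for adjustment. It gives $\E[D\mid Y^T,Y^C,Z]=\E[p\mid Y^T,Y^C,Z]$, and this equals $p(Z)$ for $Z=X_0$ under \eqref{same}, and for $Z=X_1$ under the hypothesis of Theorem 2.
\end{remark}

\section{The Linearly Modified Estimator and Its Properties}
\noindent The variable $M_X$ also explains the estimator proposed in \cite{ZJ}. The limit theory needs moment and rank conditions, which are left implicit there.
\begin{assumption}
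The data are $n$ independent copies of $(X,D,Y)$ with $X\in\mathbb{R}^K$, the propensity score is known, $X$ has a non-singular covariance matrix, and
\[
\E\left[\frac{(Y^T)^2}{p}+\frac{(Y^C)^2}{q}+\frac{1+|X|^2}{pq}\right]<\infty.
\]
\end{assumption}

\subsection{The Estimator}
\noindent Let $\Pn$ denote the sample mean. Define
\[
\tilde\beta_{ipw}=\frac{\Pn[DY/p]}{\Pn[D/p]}-\frac{\Pn[(1-D)Y/q]}{\Pn[(1-D)/q]},
\]
and define $\tilde x_{ipw}$ in the same way with $X$ in place of $Y$. Put $\bar X=\Pn X$, $b_T=\Pn[DY/p]$, $b_C=\Pn[(1-D)Y/q]$ and
\[
\hat\Sigma=\Pn\frac{(X-\bar X)(X-\bar X)^\top}{pq},\qquad
\hat\gamma=\Pn\left[(X-\bar X)\left(\frac{D(Y-b_T)}{p^2}+\frac{(1-D)(Y-b_C)}{q^2}\right)\right].
\]
The linearly modified estimator is $\tilde\beta_{lm}=\tilde\beta_{ipw}-(\hat\Sigma^{-1}\hat\gamma)^\top\tilde x_{ipw}$.

\subsection{Statistical Properties}
\noindent Write $\|A\|^2=\E[A^2/(pq)]$, and center the variables by setting
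\[
X^\circ=X-\E X,\qquad M^\circ=q(Y^T-\beta_T)+p(Y^C-\beta_C),\qquad m=\E[M^\circ\mid X].
\]
By \eqref{square} and Assumption 3, $\|M^\circ\|$ and $\var\,\tau$ are finite. Let $\Sigma=\E[X^\circ X^{\circ\top}/(pq)]$, which is positive definite, and $\gamma=\E[X^\circ M^\circ/(pq)]$.
\begin{lemma}
Under Assumptions 1--3, $\hat\Sigma^{-1}\hat\gamma\to\Sigma^{-1}\gamma$ in probability. Whenever $\hat\alpha$ converges in probability to a constant $\alpha$, the limiting law of $\sqrt n(\tilde\beta_{ipw}-\hat\alpha^\top\tilde x_{ipw}-\beta)$ is centered normal with variance $\var\,\tau+\|M^\circ-\alpha^\top X^\circ\|^2$.
\end{lemma}
(Proof in Appendix)

Comparing the asymptotic variances is now a least squares problem.
\begin{theorem}[containing Theorems 7 and 8 of \cite{ZJ}]
Under Assumptions 1--3,
\[
V(X)\le\asyvar(\tilde\beta_{lm})\le\asyvar(\tilde\beta_{ipw}).
\]
Equality holds on the right if and only if $(\beta_T(X)-\beta_T)/p+(\beta_C(X)-\beta_C)/q$ is uncorrelated with $X$. Equality holds on the left if and only if $m=c^\top X^\circ$ almost surely for some $c\in\mathbb{R}^K$. In particular, it holds when $\beta_T(X)$ and $\beta_C(X)$ are affine with a common slope.
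\end{theorem}
\begin{proof}
The unique minimizer of $\|M^\circ-\alpha^\top X^\circ\|^2$ is $\alpha=\Sigma^{-1}\gamma$. In Lemma 2 this value corresponds to $\tilde\beta_{lm}$, while $\alpha=0$ corresponds to $\tilde\beta_{ipw}$. This gives the right inequality, with equality exactly when $\gamma=\E[X^\circ m/(pq)]$ vanishes, which is the stated condition.

Next, $M^\circ-m=M_X-\E[M_X\mid X]$ is orthogonal to every function of $X$ of finite norm. Pythagoras' theorem and Lemma 1 therefore give
\[
\asyvar(\tilde\beta_{lm})=V(X)+\min_\alpha\|m-\alpha^\top X^\circ\|^2.
\]
This proves the left inequality and its equality case. A common slope $c$ gives $m=(q+p)c^\top X^\circ=c^\top X^\circ$.
\end{proof}

\section{Discussion}
\noindent For a fixed propensity score, the covariates affect the efficiency bound only through how well they predict $qY^T+pY^C$. Outcome predictors help because more information cannot worsen the best prediction. The earlier proofs are not long, but each needs a further device: an auxiliary estimator, a pair of influence functions, or a bound on a covariance term. The present proof needs only the identity \eqref{square} and the law of total variance.

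The saving comes from using both potential outcomes of the same individual. Each term in Lemma 1 depends on their joint law, and in general only the sum is identified from data. This causes no difficulty for the comparison, since $\var\,\tau$ is the same for every choice of covariates.

\section{Appendix}
\begin{proof}[Proof of Lemma 2]
After the products are expanded, $\hat\Sigma$ and $\hat\gamma$ are polynomials in sample means. The averaged variables are integrable by Assumption 3; for example,
\[
\E[|X|D|Y|/p^2]=\E[|X||Y^T|/p]\le\E[(|X|^2+(Y^T)^2)/p]<\infty.
\]
The law of large numbers and Assumption 1 give $b_T\to\beta_T$, $b_C\to\beta_C$, $\hat\Sigma\to\Sigma$ and $\hat\gamma\to\E[X^\circ(u/p+v/q)]=\gamma$, where $u=Y^T-\beta_T$ and $v=Y^C-\beta_C$. This proves the first claim.

For the second, write
\[
\tilde\beta_{ipw}-\beta=\frac{\Pn[Du/p]}{\Pn[D/p]}-\frac{\Pn[(1-D)v/q]}{\Pn[(1-D)/q]}.
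\]
The numerators average centered variables of finite variance, and the denominators tend to $1$. Replacing the denominators by $1$ thus costs $o_P(n^{-1/2})$. Let $H=(D-p)/(pq)$. Checking the cases $D=1$ and $D=0$ gives
\[
\frac{Du}{p}-\frac{(1-D)v}{q}=\tau-\beta+HM^\circ.
\]
The same steps, with both $u$ and $v$ replaced by $X^\circ$, give $\tilde x_{ipw}=\Pn[HX^\circ]+o_P(n^{-1/2})=O_P(n^{-1/2})$. Consequently
\[
\tilde\beta_{ipw}-\hat\alpha^\top\tilde x_{ipw}-\beta=\Pn\big[\tau-\beta+H(M^\circ-\alpha^\top X^\circ)\big]+o_P(n^{-1/2}).
\]
Given $(X,Y^T,Y^C)$, the variable $H$ has mean $0$ and variance $1/(pq)$ by Assumption 1. So the summand has mean $0$ and variance $\var\,\tau+\|M^\circ-\alpha^\top X^\circ\|^2$, and the central limit theorem applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CH} A. M. Christgau and N. R. Hansen. Efficient adjustment for complex covariates: gaining efficiency with DOPE. arXiv:2402.12980v1, 2024. Later version with A. R. Lundborg.
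\bibitem{Cyt} M. Cytrynbaum. Finely stratified rerandomization designs. Preprint, 2024.
\bibitem{Hahn98} J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66(2):315--331, 1998.
\bibitem{Hahn04} J. Hahn. Functional restriction and efficiency in causal inference. \emph{Review of Economics and Statistics}, 86(1):73--76, 2004.
\bibitem{Kim} J. Kim, Y. D. Youn, S. Yoo, S. Cho and S. Lee. Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308, 2026.
\bibitem{Neyman} J. Neyman. On the application of probability theory to agricultural experiments. Essay on principles. Section 9 (1923). Translated in \emph{Statistical Science}, 5(4):465--472, 1990.
\bibitem{Okubo} S. Okubo. Optimal covariate adjustment beyond the average treatment effect: treated-population and overlap-weighted estimands. arXiv:2609.11222, 2026.
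\bibitem{RS} A. Rotnitzky and E. Smucler. Efficient adjustment sets for population average causal treatment effect estimation in graphical models. \emph{Journal of Machine Learning Research}, 21(188):1--86, 2020.
\bibitem{WL} H. White and X. Lu. Causal diagrams for treatment effect estimation with application to efficient covariate selection. \emph{Review of Economics and Statistics}, 93(4):1453--1459, 2011.
\bibitem{LOOP} E. Wu and J. A. Gagnon-Bartsch. The LOOP estimator: adjusting for covariates in randomized experiments. \emph{Evaluation Review}, 42(4):458--488, 2018. arXiv:1708.01229.
\bibitem{ZJ} K. Zhou and J. Jia. Variance reduction for causal inference. arXiv:2109.05150, 2021.
\end{thebibliography}
\end{document}
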